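\documentclass[a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheoremstyle{named}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{.5em}{(\thmnote{#3})}
\theoremstyle{named}
\newtheorem*{ass}{}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathcal{Z}}
\def\d{\mathrm{d}}
\def\data{\pi_{\mathrm{data}}}
\def\bZ{\mathbf{Z}}
\def\bz{\mathbf{z}}

\title{A short proof of the similarity search generalisation bound\\ for the InfoNCE loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of \citet{whiteley2026} bounds the expected cross-entropy of softmax similarity search on unseen data by the empirical InfoNCE risk, plus error terms which remain stable as the number of negative samples grows. Its proof uses G\^{a}teaux differentiation and Dudley's entropy integral. We give a short proof which needs neither. Continuity of the loss follows from writing log-mean-exp as the logarithm of a norm. Rademacher complexity is bounded without chaining, by partitioning the parameter set once and comparing with a Gaussian process which is affine on each cell. Apart from elementary inequalities, the only result we quote is McDiarmid's. Under the original assumptions we obtain a slightly stronger bound: two constants are smaller, and the bias term involving $e^{2/\tau}$, where $\tau$ is the temperature, is absent.
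\end{abstract}

\section{Introduction}

Embeddings trained with the InfoNCE loss \citep{oord2018} are often used to retrieve, from a collection of new data, the items closest to a query. \citet[Thm.~1]{whiteley2026} showed that a small training loss guarantees good performance of a softmax version of this search, uniformly over a class of embeddings which are Lipschitz in a parameter. That argument, the only one known to us, passes through four propositions and six lemmas. Our aim is to prove the whole theorem, including its data-dependent complexity penalty, by a much shorter and more elementary route. The result is theorem~\ref{thm:main} in section~\ref{sec:discussion}.

\subsection{InfoNCE and importance sampling}

As the number $k$ of negative samples grows, the normalised InfoNCE risk converges to a limit which has been interpreted geometrically \citep{wang2020} and as a cross-entropy \citep{zimmermann2021}. \citet{whiteley2026} gave an interpretation for finite $k$, comparing the learned search with an ideal one defined by importance weights. The error in this interpretation is governed by the bias of self-normalised importance sampling. For test functions bounded by one, that bias is at most a constant times the second moment of the weights divided by $k$. The constant is $12$ in \citet[Thm.~2.1]{agapiou2017} and $4$ in \citet[Lemma~3]{whiteley2026}, where the identity $1/W=2-W+(W-1)^2/W$ is applied to the average weight $W$ and the remainder is estimated. We start from the same expansion, but make the test function nonnegative so that the remainder can be dropped.

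\subsection{Generalisation bounds and their proofs}

Rademacher complexity was brought to contrastive learning by \citet{saunshi2019}, and the dependence of their bounds on $k$ was improved by \citet{lei2023}. For ReLU networks with inputs in the unit ball, \citet{li2026} obtained a uniform deviation bound with no dependence on $k$, but with a factor of order $\sqrt{\log n}$, where $n$ is the number of training tuples.

The theorem of \citet{whiteley2026} has two further features, which account for most of its proof. First, the inputs may be unbounded, and the negative samples enter through a power mean of their norms. This was obtained by differentiating the loss on a Banach space of functions. The form of that continuity bound and the choice of its exponent are Whiteley's; we observe that it follows from Minkowski's inequality. Second, there is no factor of $\sqrt{\log n}$. This was obtained by chaining, in the form of Dudley's integral. We use instead the term-by-term replacement argument of \citet{meir2003}, in the Gaussian form given by \citet{maurer2016}, which takes a few lines and is reproduced in full. Our contribution to this step is the choice of comparison process. It is related to the known principle that splitting a class into $N$ pieces costs a term of order $\sqrt{\log N}$; see, e.g., \citet{maurer2014}.

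\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:setup} gives the setting and replaces the InfoNCE loss by a simpler pointwise lower bound, with which we work from then on.
\item Section~\ref{sec:search} relates that loss to similarity search. Proposition~\ref{prop:bias} rests on the inequality $1/W\geq 2-W$.
\item Section~\ref{sec:gen} contains the two main simplifications: a continuity bound without differentiating the loss (proposition~\ref{prop:cont}) and a complexity bound without chaining (proposition~\ref{prop:rad}).
\item Section~\ref{sec:discussion} states the theorem and compares it with the original. The appendix contains the complete proofs.
\end{itemize}

\subsection{Notation}

The Euclidean norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, the unit sphere of $\R^d$ is $\mathbb{S}^{d-1}$, and $a\wedge b=\min\{a,b\}$. Integers $n,k\geq1$ and a temperature $\tau>0$ are fixed but arbitrary. For $x\in\R^k$ and $\beta\geq1$ let
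\[
|x|_\beta\coloneqq\Big(\frac1k\sum_{j=1}^k|x_j|^\beta\Big)^{1/\beta},
\qquad
\Lambda(x)\coloneqq\tau\log\Big(\frac1k\sum_{j=1}^k e^{x_j/\tau}\Big).
\]
By Minkowski's inequality $|\cdot|_\beta$ is a norm. We write $\sigma_1,\ldots,\sigma_n$ for independent uniform random signs, independent of everything else, and $\E_\sigma$ for expectation over them alone.

\section{The contrastive learning model}\label{sec:setup}

\subsection{Preliminaries}

Let $\data$ be a probability measure and $M$ a Markov kernel on $\Z=\R^{d_{\mathrm{in}}}$. A training tuple $\bZ_i=(Z_i^a,Z_i^+,Z_{i1}^-,\ldots,Z_{ik}^-)$ lists an anchor, a positive sample and $k$ negative samples. Assumptions (A), (B) and (C) are those of \citet{whiteley2026}, and each is stated where it is first needed.

\begin{ass}[A]
The tuples $\bZ_1,\ldots,\bZ_n$ are independent. In each of them $Z_i^a\sim\data$, $Z_i^+\sim M(Z_i^a,\cdot)$, and the negative samples are i.i.d.\ draws from $\data$, independent of $(Z_i^a,Z_i^+)$.
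\end{ass}

Let $\Phi=\{\phi_\theta;\theta\in\Theta\}$ be a family of measurable maps $\Z\to\mathbb{S}^{d-1}$, with cosine similarities $s_\theta(z,z')\coloneqq\langle\phi_\theta(z),\phi_\theta(z')\rangle\in[-1,1]$. The normalised empirical InfoNCE risk is
\[
\widehat R_n(\phi_\theta;k,\tau)\coloneqq\frac1n\sum_{i=1}^n\log\Big(1+\sum_{j=1}^k e^{[s_\theta(Z_i^a,Z_{ij}^-)-s_\theta(Z_i^a,Z_i^+)]/\tau}\Big)-\log k .
\]

\subsection{Reduction to the decoupled loss}

For $\bz=(z^a,z^+,z_1^-,\ldots,z_k^-)$ define
\begin{equation}\label{eq:f}
f_\theta(\bz)\coloneqq\Lambda\big(s_\theta(z^a,z_1^-),\ldots,s_\theta(z^a,z_k^-)\big)-s_\theta(z^a,z^+)\;\in[-2,2].
\end{equation}
Then
\begin{equation}\label{eq:dcl}
\widehat R_n(\phi_\theta;k,\tau)=\frac1n\sum_{i=1}^n\log\Big(\frac1k+e^{f_\theta(\bZ_i)/\tau}\Big)\geq\frac1{n\tau}\sum_{i=1}^n f_\theta(\bZ_i).
\end{equation}
Up to an additive constant, $f_\theta/\tau$ is the decoupled contrastive learning (DCL) loss of \citet{yeh2022}. \citet{whiteley2026} uses its expectation as an intermediate quantity. Since the theorem is an upper bound in terms of $\widehat R_n$, inequality \eqref{eq:dcl} lets us use $f_\theta$ throughout.

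\section{Similarity search and the population risk}\label{sec:search}

\subsection{The expected cross-entropy}

\begin{ass}[B]
Each $M(z,\cdot)$, $z\in\Z$, is absolutely continuous with respect to $\data$.
\end{ass}

Let $w(z,\cdot)=\d M(z,\cdot)/\d\data$, in a jointly measurable version, and put
\[
\chi\coloneqq\iint w(z,z')^2\,\data(\d z')\,\data(\d z).
\]
Let $\xi_1,\ldots,\xi_k$ be unseen i.i.d.\ draws from $\data$. Given a query $z$, the learned search $\widehat Q^{\phi_\theta}_{\tau,k}(z,\cdot)$ selects $\xi_j$ with probability proportional to $e^{s_\theta(z,\xi_j)/\tau}$, and the ideal search $\widehat M_k(z,\cdot)$ selects it with probability proportional to $w(z,\xi_j)$. Their cross-entropy, with densities taken relative to the empirical measure of the $\xi_j$, is
\begin{equation}\label{eq:ce}
\mathrm{CrossEnt}\big[\widehat M_k(z,\cdot)\,\|\,\widehat Q^{\phi_\theta}_{\tau,k}(z,\cdot)\big]
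=\frac1\tau\Big[\Lambda\big(s_\theta(z,\xi_1),\ldots,s_\theta(z,\xi_k)\big)-\widehat s_\theta(z)\Big],
\end{equation}
where
\[
\widehat s_\theta(z)\coloneqq\frac{\sum_{j=1}^k w(z,\xi_j)s_\theta(z,\xi_j)}{\sum_{j=1}^k w(z,\xi_j)}.
\]
Under (B) all $k$ weights may vanish. On that event any convention with $\widehat s_\theta(z)\in[-1,1]$ is allowed. The quantity to be bounded is
\[
\mathcal C(\phi)\coloneqq\int_\Z\E\Big(\mathrm{CrossEnt}\big[\widehat M_k(z,\cdot)\,\|\,\widehat Q^{\phi}_{\tau,k}(z,\cdot)\big]\Big)\,\data(\d z).
\]

\subsection{Bounding the finite $k$ bias}

\begin{prop}\label{prop:bias}
Under (A) and (B), every $\theta\in\Theta$ satisfies
\[
\tau\,\mathcal C(\phi_\theta)\leq\E f_\theta(\bZ_1)+\frac{2\chi}{k}.
\]
\end{prop}

\section{Generalisation analysis}\label{sec:gen}

In view of \eqref{eq:dcl} and proposition~\ref{prop:bias}, it remains to compare $\E f_\theta(\bZ_1)$ with its sample average, uniformly in $\theta$.

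\subsection{Continuity and complexity bounds}

\begin{prop}\label{prop:cont}
For any $\beta\geq1$ and $x,y\in[-1,1]^k$,
\[
|\Lambda(x)-\Lambda(y)|\leq e^{2/(\beta\tau)}\,|x-y|_\beta .
\]
\end{prop}

The reason is that $\Lambda$ is an exponential, followed by the norm $|\cdot|_\beta$, followed by a logarithm. The exponential and the logarithm each contribute a factor $e^{1/(\beta\tau)}$, and the norm supplies the average over negative samples.

\begin{prop}\label{prop:rad}
Let $\Theta\subset\R^{d_\Theta}$ be a closed Euclidean ball of radius $R>0$. For $i=1,\ldots,n$ let $\psi_i:\Theta\to[-2,2]$ be $L_i$-Lipschitz, and let $a$ satisfy $R\,(n^{-1}\sum_i L_i^2)^{1/2}\leq 2a$. Then
\[
\E_\sigma\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\sigma_i\psi_i(\theta)
\leq 6\sqrt{\frac{d_\Theta}{n}}\,\min\Big\{a,\sqrt{\log(1+2a)+1}\Big\}.
\]
\end{prop}

The usual argument with a single net bounds the variation inside a cell deterministically. This forces the cells to shrink like $n^{-1/2}$ and costs a factor $\sqrt{\log n}$. We compare that variation with a random linear function, whose supremum is already of order $n^{-1/2}$. Cells of radius $R/a$ therefore suffice.

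\subsection{Application to Lipschitz embeddings}

\begin{ass}[C]
$\Theta$ is a closed Euclidean ball of radius $R>0$ in $\R^{d_\Theta}$, and for some $C_\Phi<\infty$,
\[
\|\phi_\theta(z)-\phi_{\theta'}(z)\|_2\leq C_\Phi\|z\|_2\|\theta-\theta'\|_2,\qquad z\in\Z,\quad\theta,\theta'\in\Theta .
\]
\end{ass}

As in \citet{whiteley2026}, the training data enter the complexity penalty through $A\coloneqq eRB_\tau C_\Phi$, where
\[
B_\tau\coloneqq\Big(\frac1n\sum_{i=1}^n\|Z_i^a\|_2^2\Big)^{1/2}+\Big(\frac1n\sum_{i=1}^n\|Z_i^+\|_2^2\Big)^{1/2}+\Big(\frac1{nk}\sum_{i=1}^n\sum_{j=1}^k\|Z_{ij}^-\|_2^{2/(1\wedge\tau)}\Big)^{(1\wedge\tau)/2}.
\]

\begin{lem}\label{lem:lip}
Under (C), for every realisation of the training data, the maps $\theta\mapsto f_\theta(\bZ_i)$ have Lipschitz constants $L_i$ with $R\,(n^{-1}\sum_iL_i^2)^{1/2}\leq2A$.
\end{lem}

Thus proposition~\ref{prop:rad} applies to each realisation with $a=A$.

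\section{Discussion}\label{sec:discussion}

\paragraph{The combined bound.} Symmetrisation and one application of McDiarmid's inequality turn the preceding results into the theorem.

\begin{thm}\label{thm:main}
Let (A), (B) and (C) hold, and let $n,k\geq1$, $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\phi\in\Phi$,
\[
\mathcal C(\phi)\leq\widehat R_n(\phi;k,\tau)
+\frac{12}{\tau}\sqrt{\frac{d_\Theta}{n}}\min\Big\{A,\sqrt{\log(1+2A)+1}\Big\}
+\frac{12}{\tau}\sqrt{\frac{\log(1/\delta)}{2n}}
+\frac{2\chi}{\tau k}.
\]
\end{thm}

\paragraph{Comparison with the original statement.} Under the same assumptions, the right-hand side in \citet[Thm.~1]{whiteley2026} is
\begin{multline*}
\widehat R_n(\phi;k,\tau)
+\frac{c_1}{\tau}\sqrt{\frac{d_\Theta}{n}}\min\Big\{A\sqrt{\log(3)+1},\sqrt{\log(1+2A)+1}\Big\}\\
+\frac{c_2}{\tau}\sqrt{\frac{\log(2/\delta)}{2n}}
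+\frac{4\chi}{\tau k}+\log\Big(1+\frac{e^{2/\tau}}{k}\Big),
\end{multline*}
with numerical constants for which propositions 3 and 5 of that paper give $c_1=192$ and $c_2=12$. Each term in theorem~\ref{thm:main} is at most its counterpart here, so the original theorem follows for all values of the parameters. The last logarithm is not needed, because \eqref{eq:dcl} points in the favourable direction.

\paragraph{The DCL loss.} Inequality \eqref{eq:dcl} is used only in the last line of the proof. Theorem~\ref{thm:main} therefore also holds with $\widehat R_n(\phi_\theta;k,\tau)$ replaced by the smaller empirical DCL risk $(n\tau)^{-1}\sum_i f_\theta(\bZ_i)$. \citet{whiteley2026} indicated such a variant and left it as an exercise.

\appendix

\section{Proof for section \ref{sec:search}}

\begin{proof}[Proof of proposition \ref{prop:bias}]
We may assume $\chi<\infty$. Then $\chi(z)\coloneqq\int w(z,\cdot)^2\,\d\data$ is finite for $\data$-almost every $z$. Fix such a $z$, let $h\coloneqq1+s_\theta(z,\cdot)\in[0,2]$, and put
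\[
m\coloneqq\int h(z')M(z,\d z'),\qquad W\coloneqq\frac1k\sum_{j=1}^k w(z,\xi_j),\qquad H\coloneqq\frac1k\sum_{j=1}^k w(z,\xi_j)h(\xi_j).
\]
We have $1+\widehat s_\theta(z)\geq H(2-W)$: if $W>0$ the left side is $H/W$ and $1/W\geq2-W$, while if $W=0$ the right side is zero. Also $\E H=m$ and, by independence,
\[
\E[HW]=\frac{k-1}{k}\,m+\frac1k\int h\,w(z,\cdot)^2\,\d\data\leq m+\frac{2\chi(z)}k .
\]
Hence $\E\,\widehat s_\theta(z)\geq\int s_\theta(z,z')M(z,\d z')-2\chi(z)/k$. Integrate over $z\sim\data$. The result follows because, by (A), the $\Lambda$ terms in \eqref{eq:f} and \eqref{eq:ce} then have the same expectation.
\end{proof}

\section{Proofs for section \ref{sec:gen}}

\begin{proof}[Proof of proposition \ref{prop:cont}]
With $t\coloneqq\beta\tau$,
\[
\Lambda(x)=t\log\big|(e^{x_1/t},\ldots,e^{x_k/t})\big|_\beta .
\]
On $[-1,1]$ the map $u\mapsto e^{u/t}$ has Lipschitz constant $e^{1/t}/t$. By the triangle inequality, replacing $x$ by $y$ therefore changes the norm in the display by at most $e^{1/t}|x-y|_\beta/t$. Both norms lie in $[e^{-1/t},\infty)$, where $u\mapsto t\log u$ has Lipschitz constant $te^{1/t}$.
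\end{proof}

\begin{proof}[Proof of proposition \ref{prop:rad}]
Let $c:\Theta\to\Theta$ take $N<\infty$ values and satisfy $\|\theta-c(\theta)\|_2\leq r$ for all $\theta$. Take standard normal variables $g_{i,v}$, one for each $i$ and each value $v$ of $c$, and standard normal vectors $G_i\in\R^{d_\Theta}$, all independent. Define
\[
Y_i(\theta)\coloneqq\sqrt{\pi/2}\,\Big(\sqrt8\,g_{i,c(\theta)}+L_i\langle G_i,\theta-c(\theta)\rangle\Big).
\]
The mean absolute value of a centred normal variable is $\sqrt{2/\pi}$ times its standard deviation. So $\E|Y_i(\theta)-Y_i(\theta')|$ equals $L_i\|\theta-\theta'\|_2$ if $c(\theta)=c(\theta')$, and is at least $\sqrt{8+8}=4$ otherwise. In both cases it is at least $\psi_i(\theta)-\psi_i(\theta')$.

Now we follow \citet{meir2003} and \citet{maurer2016}. For any bounded $h:\Theta\to\R$,
\begin{align*}
2\,\E\sup_\Theta(h+\sigma_i\psi_i)
&=\sup_{\theta,\theta'}\big\{h(\theta)+h(\theta')+\psi_i(\theta)-\psi_i(\theta')\big\}\\
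&\leq\E\sup_{\theta,\theta'}\big\{h(\theta)+h(\theta')+|Y_i(\theta)-Y_i(\theta')|\big\}\\
&=\E\sup_\Theta(h+Y_i)+\E\sup_\Theta(h-Y_i)=2\,\E\sup_\Theta(h+Y_i).
\end{align*}
The absolute value can be dropped because $\theta$ and $\theta'$ may be exchanged, and the last step holds because $-Y_i$ has the same law as $Y_i$. Apply this for $i=1,\ldots,n$ in turn, conditioning on the other $n-1$ summands and taking $h$ to be their sum. This gives
\begin{align*}
\E\sup_\Theta\frac1n\sum_i\sigma_i\psi_i
\leq\E\sup_\Theta\frac1n\sum_iY_i
&\leq\frac{\sqrt{\pi/2}}{n}\Big(\sqrt8\,\E\max_v\sum_ig_{i,v}+r\,\E\Big\|\sum_iL_iG_i\Big\|_2\Big)\\
&\leq\sqrt{\frac{2\pi}{n}}\Big(2\sqrt{\log N}+\frac{ar}{R}\sqrt{d_\Theta}\Big).
\end{align*}
Here we used $\E\|\sum_iL_iG_i\|_2^2=d_\Theta\sum_iL_i^2$, and the fact that $\mu\coloneqq\E\max_v\sum_ig_{i,v}\leq\sqrt{2n\log N}$, which holds because $e^{\lambda\mu}\leq Ne^{n\lambda^2/2}$ for all $\lambda>0$ by Jensen's inequality.

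If $c$ sends every point to the centre of $\Theta$, then $N=1$ and $r=R$, and we get the first bound in the minimum. This also settles the case $a=0$. For the second bound put $r=R/a$, and let $c(\theta)$ be a nearest point in a maximal subset of $\Theta$ whose pairwise distances exceed $r$. Maximality gives $\|\theta-c(\theta)\|_2\leq r$. The balls of radius $r/2$ about the points of the subset are disjoint and lie in a ball of radius $R+r/2$, so $N\leq(1+2a)^{d_\Theta}$. Finally, with $u=\log(1+2a)$, Cauchy--Schwarz gives $\sqrt{2\pi}\,(2\sqrt u+1)\leq\sqrt{10\pi(u+1)}\leq6\sqrt{u+1}$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:lip}]
Take $\beta=2/(1\wedge\tau)$, so that $\beta\geq2$ and $e^{2/(\beta\tau)}\leq e$, and let $m_i\coloneqq(k^{-1}\sum_j\|Z_{ij}^-\|_2^\beta)^{1/\beta}$. The embeddings are unit vectors, so (C) gives
\[
|s_\theta(z,z')-s_{\theta'}(z,z')|\leq C_\Phi\big(\|z\|_2+\|z'\|_2\big)\|\theta-\theta'\|_2 .
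\]
By \eqref{eq:f} and proposition~\ref{prop:cont} we may therefore take
\[
L_i=eC_\Phi\big(\|Z_i^a\|_2+m_i\big)+C_\Phi\big(\|Z_i^a\|_2+\|Z_i^+\|_2\big)\leq2eC_\Phi\big(\|Z_i^a\|_2+\|Z_i^+\|_2+m_i\big).
\]
The triangle inequality in $\R^n$, together with $(n^{-1}\sum_im_i^2)^{1/2}\leq(n^{-1}\sum_im_i^\beta)^{1/\beta}$, gives $(n^{-1}\sum_iL_i^2)^{1/2}\leq2eC_\Phi B_\tau=2A/R$.
\end{proof}

\section{Proof for section \ref{sec:discussion}}

We use the inequality of \citet{mcdiarmid1989}: if $F$ is a measurable function of $n$ independent random variables, and altering any one of them changes $F$ by at most $b$, then $F\leq\E F+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$. Combining it with symmetrisation is standard; see \citet{bartlett2002}.

\begin{proof}[Proof of theorem \ref{thm:main}]
Consider the following two functions of the training data:
\[
D\coloneqq\sup_{\theta\in\Theta}\Big\{\E f_\theta(\bZ_1)-\frac1n\sum_if_\theta(\bZ_i)\Big\},\qquad
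S\coloneqq\E_\sigma\sup_{\theta\in\Theta}\frac1n\sum_i\sigma_if_\theta(\bZ_i).
\]
They are measurable, since by continuity $\theta$ may be restricted to a countable dense set. Let $\bZ_1',\ldots,\bZ_n'$ be an independent copy of the data. By Jensen's inequality, and because exchanging $\bZ_i$ with $\bZ_i'$ preserves the joint law,
\[
\E D\leq\E\sup_\theta\frac1n\sum_i\big[f_\theta(\bZ_i')-f_\theta(\bZ_i)\big]
=\E\sup_\theta\frac1n\sum_i\sigma_i\big[f_\theta(\bZ_i')-f_\theta(\bZ_i)\big]\leq2\,\E S .
\]
As $|f_\theta|\leq2$, altering one tuple changes each of $D$ and $S$ by at most $4/n$. McDiarmid's inequality for $F=D-2S$, with $b=12/n$, shows that with probability at least $1-\delta$,
\[
D\leq2S+12\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
For every realisation of the data, lemma~\ref{lem:lip} and proposition~\ref{prop:rad} give
\[
S\leq6\sqrt{d_\Theta/n}\,\min\Big\{A,\sqrt{\log(1+2A)+1}\Big\}.
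\]
The theorem follows, because by proposition~\ref{prop:bias} and \eqref{eq:dcl}, for all $\theta\in\Theta$,
\[
\tau\,\mathcal C(\phi_\theta)\leq\frac1n\sum_if_\theta(\bZ_i)+D+\frac{2\chi}k\leq\tau\widehat R_n(\phi_\theta;k,\tau)+D+\frac{2\chi}k .\qedhere
\]
\end{proof}

\end{document}
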